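# In-Order Throughput Capacity of Random Walk Mobile Ad Hoc Networks: A Θ(1/log n) Law for Centrally Scheduled Uncoded Relaying

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many relay protocols for mobile ad hoc networks (MANETs) require each destination to accept its packets in sequence. With $n$ nodes at fixed density, the in-order protocol analyzed by Gao et al. has per node throughput $O(1/n)$, and known replication schemes reach order $n^{-1/2}$. This paper determines the best possible order in the same cell-partitioned network. We allow all uncoded protocols with unlimited relay buffers and a central controller that knows the past and present but not the future. Under random walk mobility the capacity is $\Theta(1/\log n)$, and this order is achieved with mean end-to-end delay $O(n\log n)$. The upper bound holds even if destinations may resequence within a window of $n^{1-\eta}$ packets, for fixed $\eta>0$. With a fixed limit of $h\ge2$ hops, the capacity is $n^{-\Theta(1/h)}$. Under i.i.d. mobility, strictly in-order throughput is $O(n^{-1/2})$. Thus two mobility models with the same stationary distribution have in-order capacities that differ by a polynomial factor, in favor of the slower one.

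## 1 Introduction

Node mobility allows a MANET to sustain a per node throughput that does not vanish as the number $n$ of nodes grows [2]. In cell-partitioned networks, the capacity depends on the mobility process only through its stationary distribution [3, 4]. This is one reason why the i.i.d. mobility model is widely used in place of more realistic ones.

The schemes that achieve constant throughput deliver packets in a scrambled order. Protocols that replicate packets commonly impose *in-order reception*: the destination requests one sequence number at a time and discards all others. The best throughput compatible with this rule is hard to determine, because one late packet blocks its whole flow, and a protocol can adapt its delivery times to the movement of the nodes.

Available works mainly analyze particular protocols. Neely and Modiano [3] obtained in-order throughput of order $n^{-1/2}$ under i.i.d. mobility by making $\sqrt n$ copies of each packet, and Liu et al. [6] studied a general number of copies. Multi-hop forwarding achieves order $(n\log n)^{-1/2}$ for static nodes [7] and for random walks [5]. We know of no earlier uncoded scheme with constant cell range whose in-order throughput exceeds order $n^{-1/2}$ under i.i.d. or random walk mobility.

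Gao et al. [1] studied an in-order two-hop protocol that broadcasts each packet once. By Jensen's inequality, their capacity formula is at most $\sum_j p_c(j)p_r(j)$. Here $p_c$ is the law of the number of copies, and $p_r(j)=O(j/n)$ is the delivery probability per slot. At fixed density $p_c$ has bounded mean, so the throughput is $O(1/n)$. Their simulations show similar delays under i.i.d. and random walk mobility.

We ask how far this throughput can be raised while keeping their network, their MAC protocol and their reception rule, and whether the two mobility models still agree at the optimum. For uncoded protocols with causal central control and unlimited relay buffers, our contributions are the following.

- Under random walk mobility, we construct an in-order protocol with throughput $\Omega(1/\log n)$ and mean delay $O(n\log n)$. This is also the delay order of unordered two-hop relaying under random walks [5].
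- We prove that no protocol exceeds $O(1/\log n)$ under random walk mobility, even with a reception window of $n^{1-\eta}$ packets for fixed $\eta>0$.
- For fixed $h\ge2$, we show that the $h$-hop capacity under random walks lies between $n^{-1/h}/\mathrm{polylog}\,n$ and $O(n^{-\gamma/h})$, where $\gamma>0$ does not depend on $h$. Three hops therefore already exceed the bound $O(n^{-1/2})$ that holds for all strictly in-order protocols under i.i.d. mobility.

The construction repeatedly makes two copies of a packet and keeps the one that moves more favorably. A constant number of transmissions, on average, halves the uncertainty in when the packet can reach its destination. The converse shows that logarithmically many transmissions per packet are necessary.

Several ingredients have precedents. Splitting and selection is the "go with the winners" principle [8]. Garetto and Leonardi [9] route by repeated halving of distance, for nodes that have fixed home points. Our converse uses a scale-by-scale argument related to that of Gurel-Gurevich, Peres and Zeitouni [10], who treat a fixed target time. To handle adaptive delivery times we use the principle that local averages of a sequence change little at most scales, as in Drucker's work on prediction [11].

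Section 2 gives the models. Section 3 develops the routing framework, and Section 4 proves the delay and capacity results. Section 5 concludes. Two proofs are deferred to the appendices.

## 2 System Models

This section describes the network and the MAC protocol, which follow [1], and then the class of routing protocols.

### 2.1 Network Models

**Node mobility model.** There are $n$ nodes on a torus of $m\times m$ cells, with $n/m^2$ between two fixed positive constants. Distance $|\cdot|$ is measured in cells, in the maximum norm. Nodes start in independent uniform cells and move independently at the beginning of each slot. Under *random walk mobility*, a node moves to a uniform one of the nine cells within distance 1. Under *i.i.d. mobility*, it moves to a uniform cell of the torus.

**Radio model.** The *neighbors* of a node are the other nodes within distance 1. A transmitter can send one packet per slot, and all its neighbors hear it.

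**Traffic model.** Each node is the source of one flow and the destination of another. Each source generates packets, numbered $1,2,\dots$, by an independent Bernoulli process of rate $\lambda$.

### 2.2 MAC Protocol

Fix an integer $\alpha\ge5$ that is large enough to prevent interference, and assume that $\alpha$ divides $m$. Cells with equal coordinates modulo $\alpha$ form an equivalent-class, and the $\alpha^2$ classes are active in turn. In each nonempty active cell, a uniformly chosen node becomes the transmitter. In particular, a node receives at most one packet per slot.

### 2.3 Relay Routing with In-Order Reception

For each flow, let $\mathrm{ACK}$ be the largest $a$ such that the destination has accepted packets $1,\dots,a$. With *window* $W$, the destination may accept packet $k$ only if $k\le\mathrm{ACK}+W$. It discards every packet of its own flow that it does not accept. The rule in [1] is $W=1$.

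A *protocol* decides what each transmitter sends and which copies are kept. Its decisions may be randomized and may use the entire history of the network, including current positions, but not future movements. Control information is free and relay buffers are unlimited. Packets may be copied, but not coded or divided. A protocol is *$h$-hop* if every accepted copy travels from its source through at most $h$ transmissions.

## 3 Splitting-Based Routing Framework

In this section mobility is a random walk and $W=1$. We develop two mechanisms. The *relay cascade* delivers a batch of nearby packets in order, and *steering* brings packets near their destination shortly before they are needed. In every slot, each transmitter tosses a fair coin to choose between cascade mode and steering mode.

### 3.1 Preliminaries

Throughout, $n$ is large. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the density bounds, on $\alpha$, and, in the cascade, on $h$.

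Let $p_t$ be the $t$-step kernel of a walk $X$. We use the standard estimates (see [12])

$$p_t(x,y)\le Ct^{-1}e^{-c|x-y|^2/t}\qquad(1\le t\le 8m^2),\tag{1}$$

$$p_t(x,y)\ge c/t\qquad(t\ge C,\ |x-y|\le20\sqrt t),\tag{2}$$

$$\mathbb P\Big(\max_{s\le t}|X(s)-X(0)|\ge y\sqrt t\Big)\le4e^{-y^2/2}.\tag{3}$$

If $\Sigma$ is a sum of independent variables in $[0,b]$, Chernoff's bound gives

$$\tfrac12\mathbb E\Sigma-bx\le\Sigma\le2\mathbb E\Sigma+bx\quad\text{with probability at least }1-2e^{-x}.\tag{4}$$

The same holds for adapted sums, with $\mathbb E\Sigma$ replaced by the sum of the conditional means. We also use McDiarmid's inequality [13]: if changing the $v$th of several independent variables changes $\Phi$ by at most $c_v$, then $\mathbb P(\Phi>\mathbb E\Phi+x)\le\exp(-2x^2/\sum_v c_v^2)$.

An event holds *with overwhelming probability (w.o.p.) at scale $T$* if it fails with probability $T^{-\omega(1)}$ as $T\to\infty$, uniformly in $n$.

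*Lemma 1:* Let $T\le m^2$ and $\ell=\lceil\log T\rceil$. Fix a node $D$, and call a node *near* if it starts within distance $T^2$ of $D$. There is a constant $c_1\in(0,1)$ such that, w.o.p. at scale $T$, the following hold for every near node $u$ during the first $T^2$ slots.

(a) At all times and for all $r\ge\ell$, at most $Cr^2$ nodes are within distance $r$ of $u$.

(b) Node $u$ moves at most $\ell\sqrt s$ in any $s$ consecutive slots.

(c) Any given node is a neighbor of $u$ in at most $\ell^3$ of any $T$ consecutive slots.

(d) For each mode, every interval $I$ of at least $\ell^5$ slots contains at least $c_1|I|$ slots in which $u$ transmits in that mode and has at least three neighbors. It also contains at least $c_1|I|$ slots in which another node in the cell of $u$ transmits in that mode.

*Proof.* See Appendix A. ∎

### 3.2 Relay Cascade

Fix $h\ge2$ and $T\le m^2$, and put

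$$\ell=\lceil\log T\rceil,\quad G=\lceil T^{1/h}\ell^{40}\rceil,\quad M=\lfloor T/G\rfloor,\quad T_j=\lceil T^{1-j/h}\rceil,\quad\delta_j=\ell^{16}/T_j.$$

At time 0, every flow has a *batch* of at most $M$ consecutive packets, and all packets before the batch have been accepted. Each packet has a designated *holder*, which has a copy and is not its destination. Batches and holders may depend on the past.

> **Procedure 1: relay cascade ($3T$ slots)**
>
> 1. For the $k$th packet $p$ of a batch, let $I_0(p)=[1,T/\ell^2]$. Let $I_1(p),\dots,I_{h-1}(p)$ be consecutive intervals of lengths $T_1,\dots,T_{h-1}$, the last ending at slot $2T+kG$.
> 2. Let $R_0(p)$ consist of the holder and $R_h(p)$ of the destination. For $0<j<h$, put each node other than the destination in $R_j(p)$ independently with probability $\delta_j$.
> 3. Packet $p$ is *pending* at $u$ in a slot of $I_j(p)$ if $u\in R_j(p)$ and $u$ has a neighbor in $R_{j+1}(p)$. For $j\ge1$, we also require $u$ to be within distance $\ell^2\sqrt{T_j}$ of the destination.
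> 4. A transmitter in cascade mode picks a uniform pending packet $p$. It sends $p$ if $j=0$, or if it received $p$ in $I_{j-1}(p)$. Its neighbors in $R_{j+1}(p)$ keep the copy, subject to the reception rule.

*Lemma 2:* Let $T$ be large, and let the positions at time 0 be independent and uniform. For any flow, the probability that all of the following occur is at most $1/50$:

(i) no node is the holder of more than $M$ packets;

(ii) the holders of this flow start within distance $\sqrt T$ of its destination;

(iii) its batch is not completely accepted by the end of Procedure 1.

*Proof.* See Appendix B. ∎

### 3.3 Packet Steering

We will run the cascade with a polylogarithmic $T$, and use steering to cover all larger scales. Put $L=\lceil\log m^2\rceil$. Let $w$ be the least power of two that is at least $L^{20}$, and let $K_0=w^3$. Let $T$ and $K_*$ be the least powers of two that are at least $LK_0$ and $m^2$, respectively. Set

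$$q=\lfloor c_1w\rfloor,\qquad\kappa=\lfloor\varepsilon w/L\rfloor,$$

where $\varepsilon$ is a small constant chosen below. The constants $c,C$ in this subsection do not depend on $\varepsilon$. Here "w.o.p." refers to scale $m^2$, at which Lemma 1 covers all nodes with $\ell=L$. We consider the first $m^3$ slots, divided into *blocks* of $w$ slots.

A node that stores a steered copy of a packet is a *carrier*. A *handover* passes a packet from its carrier to two new carriers, in a block in which the packet is *due*. At the start of the block, each node gives its due packets distinct, uniformly random numbers in $\{1,\dots,q\}$. An *opportunity* is a slot in which the node transmits in steering mode and has at least three neighbors. At its $i$th opportunity, the node broadcasts the packet numbered $i$, if any, and drops it. The two lowest-indexed neighbors other than the packet's destination become the carriers.

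> **Procedure 2: one epoch of length $K$ for one packet**
>
> 1. Let $z=(z_1,z_2)$ be a shortest vector from the carrier to the destination. The packet's *class* $N$ is the least power of two that is at least $C_1(1+|z|^2/K)$.
> 2. Divide the epoch into round 0, of length $K/2$, and rounds $1,\dots,N$, each of length $2\tau$, where $\tau=K/(4N)$.
> 3. In each round, the packet is due in the last block of the first half. At the end of the round, only one of the two new carriers keeps it.
> 4. Let $\chi$ be the expected maximum of two independent copies of one coordinate of a $\tau$-step displacement. For $i=1,2$, reserve $\lfloor|z_i|/\chi\rfloor$ of the rounds $1,\dots,N$. In these rounds, keep the carrier whose $i$th coordinate moves further in the direction of $z_i$ during the second half. In ties and in all other rounds, keep the lower-indexed carrier.

We have $c\sqrt\tau\le\chi\le\sqrt\tau$, so at most $C|z|\sqrt{N/K}$ rounds are reserved. This is at most $N$ when the constant $C_1$ is large enough.

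Group the packets of each flow into *bundles* of $\kappa$ consecutive packets, and the bundles into batches of $4T/w$ bundles. Divide time into *periods* of $4T$ slots. Let $A(t)$ be the number of bundles in batches that were completed in periods ending by time $t$. The *lead* of bundle $k$ is $g_k(t)=(k-A(t))w$.

> **Algorithm 1: in-order routing**
>
> 1. Launch bundle $k$ from its source at the first time $t\equiv kw\pmod{K_*}$ at which $g_k(t)\le4K_*+8T$. Its packets start an epoch of length $K_*$.
> 2. When an epoch of length $K$ ends, drop the bundle if $g_k\le0$. Otherwise start a new epoch. Its length is $K/2$ if $K>K_0$ and $g_k\le2K+8T$, and is $K$ in all other cases.
> 3. In every period from time $4K_*$ on, run Procedure 1 with $h=100$ on the first incomplete batch of each flow. The holder of a packet is one of its current carriers, which keeps a separate copy for this purpose.
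> 4. *Abort* as soon as a class exceeds $L^3$, a node has had fewer than $q$ opportunities in a block, or more than $q$ packets at a node become due in the same block. A packet's due block is fixed when its round starts.

Before an abort, every half-round has length at least $w^2$ and consists of whole blocks. A *cohort* $(K,t)$ is the set of packets, from all flows, that start an epoch of length $K$ at time $t$.

*Lemma 3:* The following hold until an abort.

(a) When a cascade starts, all packets in its batches are in epochs of length $K_0$.

(b) Each flow has at most $\beta_K=(5+8T/K)\kappa$ packets in a cohort $(K,t)$, and $\sum_K\beta_K\le C\varepsilon w$.

*Proof.* (a) Let the cascade start at time $t$, and let bundle $k$ be in its batch, so that $g_k(t)\le4T$. At most one batch is completed per period. Hence $g_k(t-s)\le s+8T$ for $0\le s\le t$, and the bundle is launched by time $t-3K_*$.

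We show by induction that each of its epochs of length $K>K_0$ starts by time $t-2K$. This is immediate if the previous epoch had length $2K$. If the previous epoch had length $K$ and ended at $t-s$, then $2K+8T<g_k(t-s)\le s+8T$, so $s>2K$. All these epochs therefore end before $t$.

(b) A bundle in the cohort satisfies $kw\equiv t\pmod K$ and $0<g_k(t)\le4K+8T$. This leaves at most $5+8T/K$ values of $k$. There are $O(L)$ epoch lengths, and $\sum_KT/K\le4L$. ∎

We take $\varepsilon$ small enough that $\beta_K\le w$ for all $K$.

Next we measure the error in one epoch of one packet. Each round uses three trajectory *segments*: that of the old carrier in the first half, and those of the two new carriers in the second half. The nodes concerned are known when their segments begin. Given the history at the start of the epoch, the increments of the $3(N+1)$ segments therefore form independent walks. After an abort, we define all segments not yet begun to be fresh independent walks.

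Let $\zeta_r$ be the sum of the displacements of the old carrier's segment and the surviving carrier's segment in round $r$. Define the *error* $Y=Y^{(1)}+Y^{(2)}$ by

$$
\begin{aligned}
\sqrt K\,Y^{(1)}&=\max_{r}\Big|\sum_{i\le r}(\zeta_i-\mathbb E\zeta_i)\Big|+\text{largest excursion of a segment},\\
\sqrt K\,Y^{(2)}&=\text{largest excursion of the destination during the epoch}.
\end{aligned}
$$

Here an excursion is a distance from the starting point, and expectations are conditional on the history at the start of the epoch. The $\zeta_r-\mathbb E\zeta_r$ are independent and sub-Gaussian, with variance parameters summing to $O(K)$. The maximal inequality and (3) give

$$\mathbb P(Y\ge y\mid\text{history at the start of the epoch})\le Ce^{-cy^2}.\tag{5}$$

By construction, $\sum_r\mathbb E\zeta_r$ is within $\sqrt K$ of $z$, and its partial sums have norm at most $|z|$. The true displacement in round $r$ differs from $\zeta_r$ by at most $2w+1$, and $(N+1)(2w+1)\le\sqrt K$. Thus the packet ends the epoch within $(2+Y)\sqrt K$ of its destination.

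Let $Y'$ be the error of the previous epoch. Call the destination's cell at the start of that epoch the packet's *anchor*. For a first epoch, take $Y'=0$ and use the destination's cell at launch. Then $|z|\le C(1+Y')\sqrt K$, and consequently

$$N\le C(1+Y')^2.\tag{6}$$

Also, throughout the epoch,

$$\text{every carrier is within }C(1+Y+Y')\sqrt K\text{ of both the anchor and the destination.}\tag{7}$$

A packet of high class needs many handovers. The next lemma shows that such packets are rare everywhere. A *box* is a ball of radius $\sqrt K$.

*Lemma 4:* W.o.p., for every cohort $(K,t)$, class $N$, box, and time in the epoch before an abort, at most $C\beta_KKN^{-4}$ packets of that cohort and class have a carrier in the box.

*Proof.* Let $\mathcal P$ be a subset of the cohort that is determined at time $t$ and has at most $C\beta_KK$ elements. We first show that, w.o.p.,

$$\#\{p\in\mathcal P:Y_p\ge y\}\le C\beta_KK(1+y)^{-10}\quad\text{for all }y\ge0.\tag{8}$$

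By (5), w.o.p. all errors are below $L$. It suffices to treat integers $y\le L$.

Fix a class $N$. Its packets in $\mathcal P$ have synchronized half-rounds. Let $\Phi_i$ be the sum, over these packets, of the probability that $Y_p^{(1)}\ge y/2$ given the packet's vector $z$ and its own segments in the first $i$ half-rounds.

Condition on the history at the start of half-round $i+1$. Then $\Phi_{i+1}$ has mean $\Phi_i$ and is a function of independent trajectories. The trajectory of node $v$ changes it by at most the number $c_v$ of these packets that $v$ carries. In a first half, $c_v\le q\le w$ by the abort rule. In a second half, $c_v\le w$ because the packets were received in one block. After an abort, each fresh segment affects just one packet. In all cases $\sum c_v^2\le2w|\mathcal P|$, so McDiarmid's inequality gives $\Phi_{i+1}-\Phi_i\le L\sqrt{w|\mathcal P|}$ w.o.p.

One more application handles the count with $Y_p^{(2)}\ge y/2$, since a destination affects at most $\beta_K\le w$ packets. There are $O(L^3)$ half-rounds over all classes. By (5), the count in (8) is therefore at most

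$$C|\mathcal P|e^{-cy^2}+CL^4\sqrt{w|\mathcal P|}\le C\beta_KK\big(e^{-cy^2}+L^4/w\big),$$

where we used $K\ge w^3$. This proves (8).

Now fix a box $B'$. Apply (8) to the packets of the cohort that are anchored in $B'$. Apply it also to those packets of the possible preceding cohorts $(K,t-K)$ and $(2K,t-2K)$ whose destinations start that epoch in $B'$. These sets have the required size by Lemmas 1(a) and 3(b). It follows that, for every $y>0$, at most $C\beta_KKy^{-10}$ packets anchored in $B'$ have $1+Y+Y'\ge y$.

Finally, consider a class-$N$ packet with a carrier in a box $B$. Suppose its anchor is at distance between $i\sqrt K$ and $(i+1)\sqrt K$ from the center of $B$. By (6) and (7), $1+Y+Y'\ge c\max(i,\sqrt N)$. Such anchors are covered by $C(i+1)$ boxes. The total count is at most

$$C\beta_KK\sum_{i\ge0}(i+1)\max(i,\sqrt N)^{-10}\le C\beta_KKN^{-4}.$$

Only polynomially many events were used, so a union bound completes the proof. ∎

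*Lemma 5:* If $\varepsilon$ is small enough, then w.o.p. Algorithm 1 does not abort in the first $m^3$ slots.

*Proof.* By (5) and (6), w.o.p. every class is $O(L^2)$. Lemma 1(d) supplies $q$ opportunities in every block. It remains to bound the number of due packets.

Say that a handover has *type* $(K,N,r)$ if it occurs in round $r$ of an epoch of length $K$ and class $N$. Fix a type, a block and a node $v$. The packets concerned belong to one cohort, and their rounds start at a common time $s$. Let $n_u\le q$ be the number of them at node $u$ at time $s$, taken as zero after an abort. Let $V_u$ be the number of slots of the block in which $u$ is a neighbor of $v$.

Condition on the history at time $s$ and on the trajectory of $v$. The $V_u$, $u\ne v$, are independent. Each slot of the block occurs between $K/(8N)$ and $K/4$ slots after $s$. If the bound of Lemma 4 holds at time $s$, then summing (1) over boxes gives

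$$\sum_un_u\mathbb EV_u\le w\cdot\frac{CN}{K}\cdot\beta_KKN^{-4}=Cw\beta_KN^{-3}.$$

Apply (4) to the variables $n_u\min(V_u,L^3)/q$. By Lemma 1(c) the truncation has no effect w.o.p., so

$$\sum_un_uV_u/q\le C\beta_KN^{-3}+L^5\qquad\text{w.o.p.}$$

Next condition on the history up to the block, and on all movements, contention outcomes and modes within it. The random numberings at different nodes are still independent. The number of packets of this type that $v$ receives from $u$ is at most $V_u$ and has mean at most $n_uV_u/q$. By (4) again, w.o.p. $v$ receives at most $C\beta_KN^{-3}+CL^5$ packets of this type in the block.

The type of a handover leaves at most two possible values for the number of blocks until the next handover. Indeed, this number is determined if $r<N$, and depends only on the next epoch length if $r=N$. Including newly launched packets, the number due at $v$ in any block is thus at most

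$$\beta_{K_*}+2\sum_K\sum_{N\le L^3}(N+1)\big(C\beta_KN^{-3}+CL^5\big)\le C\varepsilon w+CL^9,$$

where $K$ and $N$ run over powers of two. This is less than $q$ for small $\varepsilon$ and large $n$. ∎

## 4 Delay and Throughput Capacity

We now derive the performance of this framework and then show that its throughput has the best possible order.

*Definition 1:* The end-to-end delay of a packet is the time from its generation to its acceptance. The mean delay is the long-run average of its expectation.

*Definition 2:* A rate $\lambda$ is *supportable* if some protocol achieves $\mathrm{ACK}(t)/t\to\lambda$ almost surely for every flow. The per node throughput capacity $\mu$ is the supremum of the supportable rates. We write $\mu_h$ for the supremum over $h$-hop protocols.

*Theorem 1:* In the model of Section 2 with random walk mobility and any $W\ge1$, every rate $0<\lambda\le c/\log n$ is supportable with mean delay $O(n\log n)$. Moreover, for each fixed $h\ge2$,

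$$\mu_h=\Omega\big(n^{-1/h}(\log n)^{-40}\big).$$

*Proof.* First run Algorithm 1 from uniform positions, with an unlimited supply of packets. Fix a flow and a period starting at a time $t\ge4K_*$ and ending by time $m^3$. We check the hypotheses of Lemma 2.

Since $T=O(L^{61})$ and $h=100$, we have $G=o(L)$ and hence $M\ge4T/L$. A batch has at most $4\varepsilon T/L\le M$ packets. By Lemma 3(a), every holder received its packet during the last $2K_0$ slots. Thus a node is the holder of at most $2K_0\le M$ packets.

The flow has polylogarithmically many packet epochs of length $K_0$ or $2K_0$ that start in $[t-3K_0,t]$. By (5), with probability $1-o(1)$ all their errors are at most $L^{1/4}$. By (7), its holders are then within $CL^{1/4}\sqrt{K_0}\le\sqrt T$ of the destination. Positions at time $t$ are independent and uniform. Lemmas 2 and 5 now show that the period completes a batch with probability at least $0.9$.

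To serve Bernoulli traffic, use frames of $2H$ slots. Here $H=\Theta(n\log n)$ is a power of two, chosen so large that after $H$ slots the joint law of the positions is within total variation distance $1/n$ of uniform, from any start. The network is idle in the first half of each frame. In the second half it runs Algorithm 1 afresh on the packets that were waiting when the frame began, followed by dummy packets. Sources keep their packets until they are accepted. Real and dummy packets are treated alike, so service does not depend on arrivals.

Put $\Lambda=\kappa H/w$. For a given flow, the number $S_i$ of real or dummy packets accepted in frame $i$ satisfies

$$0\le S_i\le\Lambda,\qquad\mathbb E[S_i\mid\text{earlier frames}]\ge\Lambda/2.$$

The backlog obeys $B_{i+1}=(B_i-S_i)^++a_i$, where $a_i$ is binomial with mean $2H\lambda$. Suppose $\lambda\le\Lambda/(8H)$, a threshold of order $1/\log n$. Then the martingale strong law gives $B_i/i\to0$, so $\lambda$ is supportable. Moreover,

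$$\mathbb E[B_{i+1}^2-B_i^2\mid\text{earlier frames}]\le C\Lambda^2-\Lambda B_i/2.$$

Summing shows that the long-run average of $\mathbb EB_i$ is $O(\Lambda)$. By optional stopping, a packet with $b$ packets ahead of it waits $O(1+b/\Lambda)$ frames in expectation. The mean delay is therefore $O(H)$.

For the $h$-hop bound, use the same frames and only Procedure 1, with $T=m^2$ and the sources as holders. Conditions (i) and (ii) of Lemma 2 hold automatically. Each run of $3T$ slots completes a batch of $M$ packets with probability at least $0.9$. The same queueing argument supports a rate of order $M/T$, which is the stated bound. ∎

*Theorem 2:* For every $\eta\in(0,1]$ there are constants $\gamma,C_\eta>0$ with the following property. In the model of Section 2 with random walk mobility and $W\le n^{1-\eta}$,

$$\mu\le\frac{C_\eta}{\log n},\qquad\mu_h\le C_\eta\,n^{-\gamma/h}\quad\text{for all }h\ge1.$$

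*Proof.* We choose a large multiple $F$ of 100, depending on $\eta$, and then a small $\gamma\le\eta/4$. The constants $C$ below do not depend on $F$ or $h$. We may assume that a rate $\lambda\ge n^{-\gamma}$ is supported. Put

$$\nu=\lfloor20/\lambda\rfloor,\qquad J=\lfloor(\eta/2)\log_Fn\rfloor.$$

**Step 1: delivery is nearly regular at most scales.** For a given flow, let $t_k$ be the first time at which $\mathrm{ACK}\ge k$, with $t_k=0$ for $k\le0$. For $0\le j\le J$, partition the packets into *level-$j$ groups* of $2WF^j$ consecutive packets. The *duration* of a group $(a,b]$ is $t_b-t_a$. A level-0 group has duration at least $W$, because its last $W$ packets are accepted after $t_a$ and in distinct slots.

A group of level $j\ge1$ consists of $F$ groups of level $j-1$, its *children*. Let $a_0<\dots<a_F$ be their boundary times, and put $d=a_1-a_0$. Call the group *balanced* if

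$$|a_i-a_0-id|\le d\quad\text{for all }i.$$

In an unbalanced group, the logarithm of the ratio of the arithmetic mean to the geometric mean of the children's durations is at least some $c_F>0$. This is because the ratio tends to 1 only if all ratios of durations tend to 1.

Choose a multiple $\bar k$ of $2WF^J$ so large that, with probability at least $0.9$, every flow has $t_{\bar k}\le2\bar k/\lambda$. Work on this event with the first $\bar k$ packets of each flow. Let $\Psi_j$ be the average of $\log(\text{duration}/\text{size})$ over level-$j$ groups. Then $\Psi_0\ge-\log2$, and Jensen's inequality gives $\Psi_J\le\log(2/\lambda)$. Also, $\Psi_j-\Psi_{j-1}$ is at least $c_F$ times the fraction of level-$j$ groups that are unbalanced. For small $\gamma$, the average packet therefore lies in at most

$$c_F^{-1}\log(4/\lambda)\le J/100$$

unbalanced groups.

Call a level $j\ge1$ *good* for a packet if its level-$j$ group is balanced and the packet is not in the first $F/100$ children. Call a packet *typical* if:

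- it is received at most $\nu$ times up to and including its acceptance;
- its level-$J$ group has duration at most $m^2$;
- at least $0.8J$ levels are good for it.

We apply Markov's inequality to each condition. The network has at most $n$ receptions per slot, so the first fails for at most one tenth of the packets. The mean duration at level $J$ is at most $4WF^J/\lambda=o(n)$, so the second fails for a fraction $o(1)$. At most one tenth of the packets have more than $J/10$ unbalanced groups, and at most one tenth lie in the first $F/100$ children at more than $J/10$ levels. Thus at least $60\%$ of the packets are typical.

It follows that there are a fixed flow and a fixed index $k$ such that packet $k$ is typical with probability at least $1/2$. Let $D$ be its destination and $s$ the time of its first acceptance. From now on, probabilities are unconditional.

**Step 2: each possible route is a random walk.** List the receptions of this packet by nodes other than $D$ in time order, breaking ties by node index. For a fixed set $U\subseteq\{1,\dots,\nu\}$, define a route that begins at the source and switches to the receiver whenever a reception with number in $U$ occurs.

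Let $Z_U(0)$ be the position of the source relative to $D$. In each slot, add to $Z_U$ the step of the route's current node minus the step of $D$. That node is known before the step and differs from $D$. Hence the steps of $Z_U$ are independent of the past, and its $t$-step kernel is $p_{2t}$.

If the packet is typical, the path of its accepted copy corresponds to some $U$. Each transmission on this path has length at most 1, so $|Z_U(s)|\le\nu$. We will prove that, for each fixed $U$,

$$\mathbb P\big(\text{the packet is typical and }|Z_U(s)|\le\nu\big)\le n^{-\gamma}.\tag{9}$$

Write $Z=Z_U$.

**Step 3: at most scales, the walk is close to its endpoint.** Let $\sigma$ be the starting time of the packet's level-$J$ group. This is a stopping time. Fix $1\le u\le m^2$, put $t=\sigma+u$, and for $0\le r\le\log_2(8m^2)$ define

$$\xi_r(t)=2^{-r/2}\max\{|Z(t)-Z(t')|:\max(\sigma,t-2^r)\le t'\le t\}.$$

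Let $\xi'_r$ be $2^{-r/2}$ times the oscillation of $Z$ on the part of this interval up to $t-2^{r-1}$. For $r=0$, use the last step. The $\xi'_r$ are independent, and (3) gives $\mathbb Ee^{\xi'_r}\le C$. Since $\xi_r(t)\le\sum_{r'\le r}2^{(r'-r)/2}\xi'_{r'}$, we have $\sum_r\xi_r(t)\le4\sum_r\xi'_r$. The exponential Markov inequality and a union bound over $u$ show that, with probability at least $1-1/n$,

$$\sum_r\xi_r(t)\le C\log n\quad\text{for all }t\in(\sigma,\sigma+m^2].\tag{10}$$

Consider a level $j$ at which the packet lies in child $i+1$, with $i\ge F/100$. The number $i$ is determined by $k$ and $j$. With $a_0,\dots,a_F$ as above, put

$$d_j=a_1-a_0,\qquad\theta_j=a_0+(i-2)d_j.$$

The time $\theta_j$ is a prediction of $s$ that is available at time $a_1$. Since $t_{k-W}<s\le t_k$, we have $a_{i-1}<s\le a_{i+1}$. At a good level it follows that

$$\theta_j\le a_{i-1}<s\le\theta_j+4d_j.$$

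If $j'<j$ are both good, the level-$j'$ group lies within one child of the level-$j$ group, so $(F-1)d_{j'}\le3d_j$. The integers $r(j)=\lceil\log_2(4d_j)\rceil$ are therefore distinct over the good levels.

Suppose the packet is typical and (10) holds. At most $CF^{-1/4}\log n$ good levels have $\xi_{r(j)}(s)>F^{1/4}$. For large $F$ this number is at most $0.3J$. Hence at least $J/2$ good levels satisfy

$$|Z(\theta_j)-Z(s)|\le3F^{1/4}\sqrt{d_j}.\tag{11}$$

**Step 4: the walk is rarely close at the predicted times.** Fix a cell $y$. For each level with $i\ge F/100$, define

$$\mathcal E_j(y)=\big\{\theta_j\le a_i,\quad\theta_j-a_1\le m^2,\quad|Z(\theta_j)-y|\le3F^{1/4}\sqrt{d_j}\big\}.$$

At time $a_1$ we know $d_j$, and $\theta_j-a_1=(i-3)d_j\ge Fd_j/200$. By (1), the conditional probability of $\mathcal E_j(y)$ at that time is at most $CF^{-1/2}$, which is at most $1/16$ for large $F$. The event is decided by time $a_i$, when the packet's level-$(j-1)$ group starts.

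We can therefore condition successively, from level $J$ downward. The probability that at least $J/2$ of the events $\mathcal E_j(y)$ occur is at most $2^J16^{-J/2}=2^{-J}$.

By (11), the event in (9) together with (10) forces this to happen for $y=Z(s)$, where $|y|\le\nu$. The probability in (9) is thus at most

$$1/n+(2\nu+1)^22^{-J}\le1/n+Cn^{2\gamma-\eta/(2\log_2F)}\le n^{-\gamma}$$

for small $\gamma$. This proves (9).

**Step 5: counting routes.** There are $2^\nu$ sets $U$, so $2^\nu n^{-\gamma}\ge1/2$. This gives $\lambda\le C_\eta/\log n$. For an $h$-hop protocol, only sets with fewer than $h$ elements are needed. There are at most $(\nu+1)^h\le(21/\lambda)^h$ of them, which gives $\lambda\le42n^{-\gamma/h}$. ∎

For comparison we record the bound under i.i.d. mobility. It is a variant of the redundancy argument of Neely and Modiano [3].

*Proposition 1:* In the model of Section 2 with i.i.d. mobility, $\mu\le C\sqrt{W/n}$.

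*Proof.* Define $t_k$ and choose $\bar k$ as in Step 1 above. Packet $k$ is accepted during $(t_{k-W},t_k]$, and $\sum_{k\le\bar k}(t_k-t_{k-W})\le Wt_{\bar k}$. The same averaging gives a fixed packet that, with probability at least $1/2$, has at most $20/\lambda$ receptions and is accepted within $20W/\lambda$ slots after $t_{k-W}$. While it has at most $21/\lambda$ copies, its conditional delivery probability per slot is at most $189/(\lambda m^2)$. Hence $1/2\le CW/(\lambda^2n)$. ∎

## 5 Conclusion

For uncoded relaying at fixed density, with causal central control and unlimited relay buffers, the in-order capacity of a random walk MANET is $\Theta(1/\log n)$. This exceeds the throughput formula of [1] by a factor $\Omega(n/\log n)$, and exceeds every strictly in-order protocol under i.i.d. mobility by a factor $\Omega(\sqrt n/\log n)$. The remaining logarithm cannot be removed by a reception window of size $n^{1-\eta}$.

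The results are asymptotic. The construction needs very large $n$ and does not account for control traffic, so we make no claim about its performance at the network sizes simulated in [1]. The exact exponent of $\mu_h$, the effect of coding, and whether a distributed protocol can reach order $1/\log n$ are not settled here.

## Appendix A: Proof of Lemma 1

The expected number of near nodes is $O(T^4)$. It therefore suffices to bound the failure probability for one node $u$, conditionally on the starting cells of $u$ and $D$. At each time, all other nodes are independent and uniform.

**Proof of (a) and (b).** Part (a) follows from (4) with $x=r^2$, summed over $r\ge\ell$ and over time. Likewise, w.o.p. at least $c\ell^2$ other nodes are always within distance $\ell$ of $u$. Part (b) follows from (3).

**Proof of (c).** From any starting cells, (1) shows that two nodes are neighbors in an expected number of at most $1+\sum_{t\le T}C/t\le C\ell$ of the next $T$ slots. By Markov's inequality and the strong Markov property, the count exceeds $\ell^3$ with probability at most $e^{-c\ell^2}$. Only nodes that start within $2T^2+1$ of $u$ matter, and their expected number is $O(T^4)$.

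**Proof of (d).** Suppose that the two density bounds above hold around $u$ at time $t-\ell^2$, and condition on the history at that time. By (2), with probability at least $c$, node $u$ is at time $t$ in an active cell within distance $\ell$ of its earlier position.

Each other node is in this cell independently with probability $O(\ell^{-2})$. By (1), (2) and the density bounds, these probabilities sum to a number in $[c,C]$. By the Poisson approximation, the cell contains exactly three other nodes with probability at least $c$. In that case, each of the two events in (d) has probability at least $1/8$.

Split $I$ into residue classes modulo $\ell^2$, omitting slots before $\ell^2$. Count a slot as a success if the desired event occurs or the density bounds failed $\ell^2$ slots earlier. Each class has at least $\ell^3-2$ slots, each with conditional success probability at least $c$. By the adapted form of (4), w.o.p. a constant fraction are successes. Since the density bounds hold w.o.p., (d) follows. ∎

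## Appendix B: Proof of Lemma 2

Let $D$ be the destination, and use "w.o.p." at scale $T$. By (3), except with probability $4e^{-6}<1/100$, node $D$ stays within $6\sqrt T$ of its starting cell $x_0$ for $3T$ slots. We show that the intersection of this event with (i), (ii), (iii) and the conclusions of Lemma 1 has probability $o(1)$. A *link* from $u$ to $v$ is a slot in which $u$ transmits in cascade mode and $v$ is its neighbor.

**Number of pending packets.** Fix a near node and a slot, and condition on the trajectories and holders. Different packets are then pending independently. The node has $O(\ell^2)$ neighbors by Lemma 1(a). We bound the expected number of pending packets at each stage $j$.

- For $j=0$, it is at most $M\cdot C\ell^2\delta_1=o(1)$, by (i).
- For $1\le j\le h-2$, at most $C\ell^4T_j$ destinations are close enough, and each has at most $2T_j/G$ packets in stage $j$. The expectation is at most
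$$C\ell^4T_j\cdot(T_j/G)\cdot\delta_j\cdot\ell^2\delta_{j+1}=O(\ell^{-2}).$$
- For $j=h-1$, each neighboring destination has at most one packet in this stage. The expectation is at most $C\ell^2\delta_{h-1}=o(1)$.

By (4), w.o.p. no near node ever has more than $2\ell^2$ pending packets.

**Links for stages $j\ge2$.** Fix a packet $p$ of the flow and a near node $v$. By Lemma 1(c) and (d), at least $cT_j/\ell^3$ distinct nodes other than $D$ have links to $v$ in $I_j(p)$. Choose one link for each. These links lie in distinct slots and do not depend on $R_j(p)$. W.o.p., at least $c\ell^{13}$ of their senders belong to $R_j(p)$. Call the links from these senders the *candidates* for $(p,j,v)$.

**Links for stages 0 and 1.** Let $v$ be a near node that stays within $7\sqrt T$ of $x_0$ during $I_1(p)\subseteq[T,3T]$. By Lemma 1(c) and (d), the holder has links in distinct slots of $I_0(p)$ to a set $Q$ of at least $cT/\ell^5$ nodes other than $v$ and $D$. By (ii) and Lemma 1(b), these nodes end $I_0(p)$ within $4\sqrt T$ of $x_0$.

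Condition on the history up to the end of $I_0(p)$ and on the trajectory of $v$. By Lemma 1(d), we may assume that $v$ is in an active cell in at least $c_1T_1$ slots of $I_1(p)$. For $u\in Q$, let $V_u$ count the slots among these in which $u$ shares the cell of $v$. The $V_u$ are independent. By (2), and by (1) applied after the first such slot,

$$\mathbb EV_u\ge cT_1/T,\qquad\mathbb E[V_u\mid V_u\ge1]\le C\ell.$$

Thus $\mathbb P(V_u\ge1)\ge cT_1/(T\ell)$, and w.o.p. at least $cT_1/\ell^6$ nodes of $Q$ share an active cell with $v$.

By Lemma 1(a), we can choose $cT_1/\ell^8$ of these meetings with distinct nodes and distinct slots. Given all trajectories, each becomes a link to $v$ independently with probability at least $c/\ell^2$. W.o.p. this yields $cT_1/\ell^{10}$ two-link paths from the holder to $v$, with distinct middle nodes and distinct slots. W.o.p., at least $c\ell^6$ of the middle nodes belong to $R_1(p)$. Call the paths through them the *candidates* for $(p,1,v)$.

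**Completion of the route.** Condition on everything except the transmitters' picks. Suppose that $p$ is pending on all links of the candidates for $(p,j,v)$. Each candidate has $p$ picked on all its links with probability at least $(2\ell^2)^{-2}$, independently of the others. So this happens for some candidate, except with probability $e^{-c\ell^2}$. By a union bound, w.o.p. this implication holds for all $(p,j,v)$.

We now build a route backward from $v_h=D$. Suppose $v_{j+1}\in R_{j+1}(p)$ is joined to $D$ by links in $I_{j+1}(p),\dots,I_{h-1}(p)$ on which $p$ is picked. All nodes on this route start within $O(T)$ of $D$, so they are near. By Lemma 1(b), throughout $I_j(p)$ the node $v_{j+1}$ and its neighbors are within

$$C\ell\sqrt{T_j}\le\ell^2\sqrt{T_j}\le\sqrt T$$

of $D$. Hence the candidates for $(p,j,v_{j+1})$ are defined, and $p$ is pending on all their links. For $j\ge2$, one of them extends the route to a node $v_j\in R_j(p)$. For $j=1$, one of them completes the route back to the holder.

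Every packet $p$ therefore reaches $D$ during $I_{h-1}(p)$. These intervals are disjoint and occur in packet order, because $T_{h-1}\le G$. The whole batch is accepted. ∎

## References

[1] J. Gao, Y. Shen, X. Jiang, O. Takahashi and N. Shiratori. End-to-end delay modeling for mobile ad hoc networks: a quasi-birth-and-death approach. arXiv:1312.7201, 2013.

[2] M. Grossglauser and D. Tse. Mobility increases the capacity of ad hoc wireless networks. *IEEE/ACM Transactions on Networking*, 10(4), 2002.

[3] M. J. Neely and E. Modiano. Capacity and delay tradeoffs for ad hoc mobile networks. *IEEE Transactions on Information Theory*, 51(6), 2005.

[4] R. Urgaonkar and M. J. Neely. Network capacity region and minimum energy function for a delay-tolerant mobile ad hoc network. arXiv:1101.1712, 2011.

[5] A. El Gamal, J. Mammen, B. Prabhakar and D. Shah. Optimal throughput-delay scaling in wireless networks, Part I: the fluid model. *IEEE Transactions on Information Theory*, 52(6), 2006.

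[6] J. Liu, X. Jiang, H. Nishiyama and N. Kato. Delay and capacity in ad hoc mobile networks with f-cast relay algorithms. *IEEE Transactions on Wireless Communications*, 10(8), 2011.

[7] P. Gupta and P. R. Kumar. The capacity of wireless networks. *IEEE Transactions on Information Theory*, 46(2), 2000.

[8] D. Aldous and U. Vazirani. "Go with the winners" algorithms. *Proceedings of FOCS*, 1994.

[9] M. Garetto and E. Leonardi. Restricted mobility improves delay-throughput trade-offs in mobile ad-hoc networks. arXiv:0807.1228, 2008.

[10] O. Gurel-Gurevich, Y. Peres and O. Zeitouni. Localization for controlled random walks and martingales. arXiv:1309.4512, 2013.

[11] A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 5(3), 2013.

[12] G. F. Lawler and V. Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

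[13] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 1989.
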